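# How Much Covariate Shift Can the Graph Criterion for Model Collapse Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $K$ models are repeatedly trained on one another's outputs. Wu, Zhou and Su (2026) give a criterion that identifies the collapsing models from the interaction graph alone. Their guarantee for linear regression requires the datasets pooled by each model to have almost the same covariate geometry, up to a discrepancy exponentially small in $K$.

We determine how large this discrepancy can be. If the models mix their sources in fixed proportions, the tolerance is $\Theta(K^{-2})$, an exponential improvement. If the proportions may change between rounds, as in the original framework, the tolerance is $e^{-\Theta(K)}$, so the exponential requirement is necessary. Switching between a 50:50 and a 49:51 split already has this effect. Both counterexamples use two-dimensional regression on a graph of in-degree at most two in which every model is reachable from natural data. In both, a model that takes half of its data directly from nature has exponentially growing risk.

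## 1 Introduction

Training data increasingly come from other models. Estimation errors can then circulate and accumulate, a failure known as *model collapse* (Shumailov et al., 2024). Two features of this exchange motivate our study.

**Teachers see different inputs.** A student that learns from several teachers rarely receives labels at identically distributed covariates. Its training set is subject to covariate shift, even when all teachers estimate the same regression function.

**Data mixtures change.** The share assigned to each source is often revised between model generations, even when the list of sources stays the same.

### 1.1 Learning from synthetic data

For a single model, continued access to natural data can prevent collapse (Bertrand et al., 2024; Gerstgrasser et al., 2024). Vu, Reeves and Wenger (2026) treat all-to-all interaction in linear regression. They prove convergence under a spectral radius condition, which they verify for proportional Gram matrices. Wei, Zhang and Zhang (2026) allow general graphs in which every model has natural data. They give a sufficient condition for local stability through a nonnegative comparison matrix.

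Our starting point is Wu, Zhou and Su (2026), abbreviated WZS. Their *graph criterion* says that a model collapses exactly when it is, or is downstream of, a model that no stable data source can reach. Their regression analysis assumes that each least-squares weight matrix is, with high probability, within $\delta$ of the corresponding sample proportion. If all proportions are at least $\alpha$, their conditions force $\delta<\alpha^{K+1}/K$.

### 1.2 Interactive learning under covariate shift

Pooled least squares returns a matrix-weighted average of the teachers' parameters, plus noise. Such averages can leave the convex hull of their inputs (Chamberlain and Leamer, 1976), so some restriction on the designs is natural. Stability margins for averaging networks have been studied for scalar perturbations of undirected graphs (Zelazo and Bürger, 2014) and of one edge of a directed graph (Mukherjee and Zelazo, 2016). Here every edge carries a matrix perturbation, which may be random and may change with time. This leads to our question:

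> *How much covariate shift can a network of $K$ models absorb before its graph stops determining which models collapse?*

### 1.3 Main contributions

**A sharp polynomial tolerance for fixed proportions.** We prove both directions of the criterion for $\delta\le\alpha^{3/2}/(6K^2)$, on every graph and in every dimension. The designs may be random and time-varying. Conversely, time-invariant designs with $\delta=O(K^{-2})$ can violate it.

**A sharp exponential tolerance for varying proportions.** For every $\alpha<1/2$, we construct a counterexample with $\delta\le e^{-cK}$. Each model has a constant sample size and an exactly isotropic pooled design. No subexponential tolerance is therefore possible in the framework of WZS.

**Techniques.** The polynomial guarantee rests on a resolvent bound for Markov chains that depends only on the number of states. Its proof adapts the invariant polygons of Dmitriev and Dynkin (1946), and we apply it through a small-gain argument (Zames, 1966). The first counterexample makes the network simulate cyclic pursuit with an offset angle (Pavone and Frazzoli, 2007). The second makes it amplify a small bias by recursive majority. Such amplification goes back to Moore and Shannon (1956) and Valiant (1984). Braverman, Garg and Zamir (2021) used recursive majority to solve the coin problem with little memory.

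### 1.4 Organization

Section 2 gives the framework and the graph used in our constructions. Sections 3 and 4 treat fixed and varying proportions. Appendix A proves the main results, and Appendix B proves the technical lemmas.

### 1.5 Notation

We write $\|\cdot\|$ for Euclidean, Hilbert space and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For $u,f\in\mathbb C$, put $\langle u,f\rangle=\operatorname{Re}(\bar uf)$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 2 A framework for interactive learning under covariate shift

We use the regression model of WZS. Let $\mathcal G=(\mathcal M,\mathcal E)$ be a directed graph with at most $K$ nodes. Model $\mu$ learns from its in-neighbors $\mathcal N(\mu)$. The *stable sources* $\mathcal M_u$ have no in-neighbors, and the remaining nodes are the *learners* $\mathcal M_l$. Define:

- $\mathcal M_l^\infty$, the learners not reachable from $\mathcal M_u$;
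- $\mathcal M_l^{\rm c}$, the learners in or reachable from $\mathcal M_l^\infty$;
- $\mathcal M_l^{\rm nc}=\mathcal M_l\setminus\mathcal M_l^{\rm c}$.

A *natural* source is a stable source holding the true parameter $\beta_*\in\mathbb R^d$. All other models are initialized by least squares on natural data.

In round $t\ge1$, model $\nu$ generates $y_{t,\nu}=X_{t,\nu}\hat\beta_{t-1,\nu}+\varepsilon_{t,\nu}$. It sends a prescribed set of $n_{t,\nu\to\mu}$ rows, with design $X_{t,\nu\to\mu}$, along each outgoing edge. These sets may overlap. Each learner runs least squares on the rows it receives, and stable sources do not change. Put

$$
S_{t,\mu}=\sum_{\nu\in\mathcal N(\mu)}X_{t,\nu\to\mu}^\top X_{t,\nu\to\mu},\quad
\mathcal T_{t,\mu,\nu}=S_{t,\mu}^{-1}X_{t,\nu\to\mu}^\top X_{t,\nu\to\mu},\quad
p_{t,\mu,\nu}=\frac{n_{t,\nu\to\mu}}{\sum_{k\in\mathcal N(\mu)} n_{t,k\to\mu}}.
$$

The error $e_{t,\mu}=\hat\beta_{t,\mu}-\beta_*$ of a learner satisfies

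$$
e_{t,\mu}=\sum_{\nu\in\mathcal N(\mu)}\mathcal T_{t,\mu,\nu}e_{t-1,\nu}+v_{t,\mu},
\qquad \sum_{\nu\in\mathcal N(\mu)}\mathcal T_{t,\mu,\nu}=I. \tag{1}
$$

Here $v_{t,\mu}=S_{t,\mu}^{-1}\sum_\nu X_{t,\nu\to\mu}^\top\varepsilon_{t,\nu\to\mu}$ is the error that natural labels would give. Let $r_{t,\mu}=\mathbb E\|e_{t,\mu}\|^2$ and $r^*_{t,\mu}=\mathbb E\|v_{t,\mu}\|^2$. Model $\mu$ *collapses* if $\limsup_t r_{t,\mu}/r^*_{t,\mu}=\infty$. The *graph criterion holds* if the collapsing learners are exactly $\mathcal M_l^{\rm c}$.

### 2.1 Assumptions

**Assumption 1 (Regularity).** There are constants $\rho_1,\rho_2,C_0>0$ such that:

1. The designs and noise of different rounds $t\ge0$ are independent.
2. In each round, the stacked noise $\varepsilon_t$ is centered and independent of the designs, with $\rho_2I\preceq\operatorname{Cov}(\varepsilon_t)\preceq\rho_1I$.
3. Every edge design and initial design $X$ has full column rank almost surely, with $\mathbb E\operatorname{Tr}[(X^\top X)^{-1}]\le C_0$. Also, $\mathbb E\|X_{t,\nu}\|_F^2\le C_0$.

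The last bound keeps the information per round bounded, whereas WZS also allow slow growth. Under Assumption 1 we have $\rho_2/(KC_0)\le r^*_{t,\mu}\le\rho_1C_0$. Collapse is therefore equivalent to $\limsup_t r_{t,\mu}=\infty$.

**Assumption 2 (Proportions).** On every edge and in every round, $p_{t,\mu,\nu}\ge\alpha$.

**Assumption 3 (Covariate shift).** On every edge and in every round, $\mathbb E\|\mathcal T_{t,\mu,\nu}-p_{t,\mu,\nu}I\|^2\le\delta^2$.

For deterministic designs, this $\delta$ is the parameter used by WZS. Let $\delta_{\rm var}(K,\alpha)$ be the supremum of those $\delta$ for which Assumptions 1–3 imply the graph criterion. Define $\delta_{\rm fix}(K,\alpha)$ in the same way, restricted to proportions that do not depend on $t$.

### 2.2 Examples

**Example 2.1 (Why a moment bound is needed).** Let one learner receive $n$ rows from nature and $n$ rows from itself, with $d=2$. With probability $1-\gamma$, both Gram matrices equal $nI$. Otherwise they equal

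$$
n\,O\begin{pmatrix}2&\pm M\\ \pm M&2M^2\end{pmatrix}O^\top\succeq nI,
$$

where $M\ge1$, $O$ is a uniform rotation, and the self-loop takes the plus sign. On this event, the self-loop matrix $O^\top\mathcal TO$ has an entry $M/4$. Hence $\mathbb E[\mathcal T^\top\mathcal T]\succeq(\gamma M^2/32)I$ and $r_t\ge(\gamma M^2/32)r_{t-1}$.

The learner collapses for large $M$, however small $\gamma$ is. Concentration in probability alone, as assumed by WZS, therefore does not suffice for their non-collapse theorem. Their proof uses $\|\mathcal T\|\le1$, which fails here. Our proofs do not rely on their theorems.

**Example 2.2 (The ladder).** The graph $\mathcal G_h$ has $K=4h+1$ nodes: a natural source $m_0$, *mixers* $m_1,\dots,m_{2h}$ and *relays* $c_1,\dots,c_{2h}$. With $c_0:=m_{2h}$, its edges are

$$
\mathcal N(c_i)=\{c_{i-1}\},\qquad
\mathcal N(m_i)=\begin{cases}\{m_{i-1},c_{i-1}\},&1\le i\le h,\\ \{m_{i-1},c_i\},&h<i\le2h.\end{cases}
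$$

Every node is reachable from $m_0$, so the criterion predicts no collapse. On this graph we always use standard Gaussian noise, disjoint samples on different edges, and initial Gram matrices $nI$. The mixers $m_1,\dots,m_h$ always split their data equally. In particular, $m_1$ takes half of its data from nature in every round.

## 3 Results for fixed proportions

Our first theorem replaces the exponential requirement by a polynomial one.

**Theorem 3.1.** *Under Assumptions 1–3, suppose the proportions do not depend on $t$ and $\delta\le\alpha^{3/2}/(6K^2)$. Then the graph criterion holds.*

*Proof.* See Appendix A.1.

Natural data can take exponentially many rounds to correct an error, so a bound that adds up the perturbations round by round cannot give this result. We use instead that a perturbation acts only on the *disagreement* between teachers. The next theorem shows that the resulting exponent is optimal.

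**Theorem 3.2.** *For all large even $h$ and every $n\ge2$, the ladder $\mathcal G_h$ admits deterministic, time-invariant designs with $d=2$ and $n$ rows per edge, such that*

$$
\|\mathcal T_{t,\mu,\nu}-p_{t,\mu,\nu}I\|\le 4/h^2\ \text{ on every edge},\qquad \limsup_{t\to\infty}r_{t,m_1}^{1/t}>1.
$$

*Proof.* See Appendix A.2.

The relays store a ring of about $2h$ vectors, each of which moves toward the next. The ring spirals outward once the direction of motion is off by an angle of order $1/h$. Since $h$ mixers share this rotation, each needs a shift of only order $h^{-2}$.

**Corollary 3.3.** *For $\alpha\le1/2$ and all large $K$,*

$$
\frac{\alpha^{3/2}}{6K^2}\le\delta_{\rm fix}(K,\alpha)\le\frac{65}{K^2}.
$$

This follows by taking the largest even $h$ with $4h+1\le K$.

## 4 Results for time-varying proportions

We first record a guarantee of the same exponential form as that of WZS, under Assumption 3.

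**Theorem 4.1.** *Under Assumptions 1–3, the graph criterion holds if $\delta\le\alpha^{2K+1}/(4K)$.*

*Proof.* See Appendix A.3.

Our main construction shows that this form cannot be improved.

**Theorem 4.2.** *Fix a rational $p_0\in(0,1/2)$. There is $c>0$ such that the following holds for all large $h$, and all $n$ for which $n/2$ and $p_0n$ are integers of size at least two. The ladder $\mathcal G_h$ admits deterministic, periodic designs with $d=2$ such that:*

1. *Every learner always trains on $n$ rows, with pooled Gram matrix exactly $nI$.*
2. *Every mixer splits its rows in the ratio $\frac12:\frac12$ or $p_0:(1-p_0)$.*
3. *On every edge, $\|X_{t,\nu\to\mu}^\top X_{t,\nu\to\mu}/n_{t,\nu\to\mu}-I\|\le e^{-cK}$, so Assumption 3 holds with $\delta=e^{-cK}$.*
4. *$\limsup_{t\to\infty}r_{t,m_1}^{1/t}>1$.*

*Proof.* See Appendix A.4.

A small change in proportion, compounded along $h$ mixers, acts as a switch that leaks exponentially little. This makes the ring a programmable memory. We program it to magnify the covariate shift by a factor $e^{cK}$, and then to use the magnified shift to enlarge the stored errors.

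**Corollary 4.3.** *For every fixed $\alpha<1/2$, we have $\delta_{\rm var}(K,\alpha)=e^{-\Theta(K)}$.*

Here we take $p_0\in[\alpha,1/2)$. The restriction on $\alpha$ is needed: at $\alpha=1/2$ the proportions cannot vary, and Corollary 3.3 applies.

Both counterexamples satisfy all the regression assumptions of WZS except the smallness of $\delta$. They also persist with random covariates and arbitrarily large samples.

**Proposition 4.4.** *In Theorem 3.2 or 4.2, replace each edge design $X$, with $n'$ rows, by $n'$ independent rows from $N(0,X^\top X/n')$. For fixed $h$ and all large $n$, we still have $\limsup_t r_{t,m_1}^{1/t}>1$. Assumptions 1–3 hold, with $\delta$ increased by $o(1)$ as $n\to\infty$.*

*Proof.* See Appendix A.5.

**Remark 4.5.** Our results concern $t\to\infty$, as the criterion does, and the growth rates in the examples are very close to one. The examples violate the non-collapse direction of the criterion. We do not determine the optimal dependence on $\alpha$, or the tolerance of the collapse direction taken alone.

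## References

- Bertrand, Q., Bose, A. J., Duplessis, A., Jiralerspong, M. and Gidel, G. (2024). On the stability of iterative retraining of generative models on their own data. *ICLR*.
- Braverman, M., Garg, S. and Zamir, O. (2021). Tight space complexity of the coin problem. *FOCS*.
- Chamberlain, G. and Leamer, E. E. (1976). Matrix weighted averages and posterior bounds. *J. R. Stat. Soc. B* 38.
- Dmitriev, N. and Dynkin, E. (1946). On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10.
- Gerstgrasser, M. et al. (2024). Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. *COLM*.
- Moore, E. F. and Shannon, C. E. (1956). Reliable circuits using less reliable relays. *J. Franklin Inst.* 262.
- Mukherjee, D. and Zelazo, D. (2016). Consensus over weighted directed graphs: a robustness perspective. arXiv:1609.00283.
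- Pavone, M. and Frazzoli, E. (2007). Decentralized policies for geometric pattern formation and path coverage. *J. Dyn. Syst. Meas. Control* 129.
- Shumailov, I. et al. (2024). AI models collapse when trained on recursively generated data. *Nature* 631.
- Valiant, L. G. (1984). Short monotone formulae for the majority function. *J. Algorithms* 5.
- Vu, H. A., Reeves, G. and Wenger, E. (2026). What happens when generative AI models train recursively on each others' outputs? *ICLR*. arXiv:2505.21677.
- Wei, X., Zhang, Y. and Zhang, X. (2026). Stability and diversity of networked self-consuming generative ecosystems. arXiv:2610.09409.
- Wu, Y., Zhou, K. and Su, W. (2026). When does model collapse occur in structured interactive learning? arXiv:2605.20151.
- Zames, G. (1966). On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control* 11.
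- Zelazo, D. and Bürger, M. (2014). On the robustness of uncertain consensus networks. arXiv:1408.4471.

## A Proofs of the main results

### A.1 Proof of Theorem 3.1

Fix a learner $o$ and discard all other nodes with no path to $o$. This changes neither the errors nor the classification of the remaining nodes.

Fix a unit vector $b$. For $s\ge0$, let $(w^s_t)_{t\ge s}$ solve (1) with no noise and with $\mathbb E\mathcal T$ in place of $\mathcal T$. Start it from $w^s_{s,\mu}=b\,1\{\mu\in\mathcal M_l^\infty\}$. It stays equal to $b$ on $\mathcal M_l^\infty$ and to zero on $\mathcal M_u$.

**Lemma A.1.** *For fixed or varying proportions, $r_{t,o}\ge\frac{\rho_2}{KC_0}\sum_{s<t}\|w^s_{t,o}\|^2$.*

*Proof.* See Appendix B.1.

This settles the case $o\in\mathcal M_l^\infty$. Assume from now on that $o\in V:=\mathcal M_l\setminus\mathcal M_l^\infty$. Then $\mathcal M_u\ne\emptyset$, so $|V|\le K-1$.

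Let $P=(p_{\mu\nu})$, with zeros on non-edges, and let $Q$ be its restriction to $V\times V$. The *backward chain* moves according to $P$ and stops on leaving $V$. It can leave $V$ from every state, so $Q$ has spectral radius less than one. Set

$$
\pi_k=\sum_{t\ge0}(Q^t)_{ok},\qquad k\in V.
$$

Then $\pi>0$ and $\pi Q\le\pi$. For $f$ on $\mathcal M$ with values in a Hilbert space, measure the disagreement among the teachers of $\mu\in V$ by

$$
|\nabla f|_\mu=\Big(\sum_\nu p_{\mu\nu}^2\|f_\nu-(Pf)_\mu\|^2\Big)^{1/2}\le2\sum_\nu p_{\mu\nu}\|f_\nu-a\|. \tag{2}
$$

The inequality holds for every vector $a$. Let $R(z)=(zI-Q)^{-1}$, with its columns extended by zero outside $V$.

**Lemma A.2 (Resolvent bound).** *For $|z|=1$ and $\mu,k\in V$, we have $\pi_\mu|\nabla R_{\cdot k}(z)|_\mu\le2(K+1)\pi_k$.*

*Proof.* See Appendix B.2.

**Lemma A.3 (Small gain).** *Let $u_t$ take values in a Hilbert space and vanish outside $V$, with $u_{-1}=0$. Suppose that on $V$, for $t\ge0$,*

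$$
u_t=Qu_{t-1}+\xi_t+f_t,\qquad \|\xi_{t,\mu}\|\le|\nabla u_{t-1}|_\mu/(6K^2),
$$

*and that $\|f_{t,k}\|\le F_k$ for $t\ge1$. Then $u$ is bounded, and*

$$
\limsup_{T\to\infty}\Big(\frac1T\sum_{t\le T}\|u_{t,o}\|^2\Big)^{1/2}\le\frac32\sum_k\pi_kF_k.
$$

*Proof.* See Appendix B.3.

Put $D_{t,\mu,\nu}=\mathcal T_{t,\mu,\nu}-p_{\mu\nu}I$, so that $\sum_\nu D_{t,\mu,\nu}=0$. If $u$ is independent of round $t$, then in $L^2(\mathbb P;\mathbb R^d)$,

$$
\Big\|\sum_\nu D_{t,\mu,\nu}u_\nu\Big\|\le\delta\sum_{\nu\in\mathcal N(\mu)}\|u_\nu-(Pu)_\mu\|\le\delta\alpha^{-3/2}|\nabla u|_\mu\le\frac{|\nabla u|_\mu}{6K^2}. \tag{3}
$$

The middle step uses Cauchy–Schwarz and $|\mathcal N(\mu)|\le1/\alpha$. The same bound holds with $\mathbb ED$ in place of $D$.

**Case I: $o\in\mathcal M_l^{\rm nc}$.** All remaining nodes lie in $V\cup\mathcal M_u$. Let $u_t=e_t1_V$ and $\xi_{t,\mu}=\sum_\nu D_{t,\mu,\nu}u_{t-1,\nu}$. The forcing term for $t\ge1$ is

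$$
f_{t,\mu}=v_{t,\mu}+\sum_{\nu\in\mathcal N(\mu)\cap\mathcal M_u}\mathcal T_{t,\mu,\nu}e_{0,\nu},
$$

which is bounded in $L^2$. By (3) and Lemma A.3, $r_{t,o}$ is bounded.

**Case II: $o\in\mathcal M_l^{\rm c}$.** Let $\eta_\mu$ be the probability that the backward chain from $\mu$ stops in $\mathcal M_l^\infty$. Then $\eta_o>0$ and $P\eta=\eta$ on $V$. With $q_k=\sum_{\nu\in\mathcal M_l^\infty}p_{k\nu}$, we have

$$
\eta=R(1)q+1_{\mathcal M_l^\infty},\qquad \sum_k\pi_kq_k=\eta_o.
$$

Lemma A.2 bounds the first term of $\eta$, and (2) with $a=0$ bounds the second. Thus

$$
\sum_{\mu\in V}\pi_\mu|\nabla\eta|_\mu\le2(K^2-1)\eta_o+2\eta_o=2K^2\eta_o.
$$

Fix $s$ and put $u_t=w^s_{s+t}-\eta b$. Apply (3) to $u_{t-1}$ and to $\eta b$. This shows that Lemma A.3 applies with $F_k=|\nabla\eta|_k/(6K^2)$. The limiting root mean square of $u_{t,o}$ is therefore at most $\eta_o/2$, and

$$
\liminf_{T\to\infty}\frac1T\sum_{s<t\le T}\|w^s_{t,o}\|^2\ge\frac{\eta_o^2}{4}.
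$$

This holds for every $s$. By Lemma A.1, $T^{-1}\sum_{t\le T}r_{t,o}\to\infty$, so $o$ collapses. ∎

### A.2 Proof of Theorem 3.2

We first reduce the ladder to a single recursion. Put $L=2h+1$. Consider a periodic schedule, extended periodically to all integer rounds.

The *pass* $t$ consists of the updates of $m_{h+j}$ in round $t-h+j$, for $1\le j\le h$. Each update of these mixers belongs to exactly one pass, so passes can be specified separately. Define

$$
T_{t,j}=\mathbb E\,\mathcal T_{t-h+j,\,m_{h+j},\,m_{h+j-1}},\qquad A_t=T_{t,h}\cdots T_{t,1}.
$$

**Lemma A.4.** *Suppose the incoming weight matrices of $m_1,\dots,m_h$ all have mean $I/2$. Suppose also that*

$$
\psi_t=\psi_{t-L}+A_t\big[(1-2^{-h})\psi_{t-L+1}-\psi_{t-L}\big],\qquad t\ge0, \tag{4}
$$

*has a solution in $\mathbb C^2$ with $\limsup_t\|\psi_t\|^{1/t}>1$. Then $\limsup_t r_{t,m_1}^{1/t}>1$.*

*Proof.* See Appendix B.4.

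Set $\theta=4/h^2$ and $\epsilon=2^{-h}$, and define

$$
H_1=\begin{pmatrix}1&0\\0&2\end{pmatrix},\quad E_1=\begin{pmatrix}0&2\\1&0\end{pmatrix},\quad
H_2=\begin{pmatrix}2&0\\0&1\end{pmatrix},\quad E_2=\begin{pmatrix}0&-1\\-2&0\end{pmatrix}.
$$

The matrices $H_i(I\pm\theta E_i)$ are symmetric, and positive definite for large $h$. Give $m_{h+j}$ the Gram matrix $nH_i(I+\theta E_i)$ from $m_{h+j-1}$ and $nH_i(I-\theta E_i)$ from its relay. Here $i=1$ for odd $j$ and $i=2$ for even $j$. All other edges have Gram matrix $nI$.

Then $T_{t,j}=(I+\theta E_i)/2$, so every weight is within $\theta$ of its proportion. Moreover,

$$
A_t=\epsilon\begin{pmatrix}1-\theta^2&\theta\\-\theta&1-4\theta^2\end{pmatrix}^{h/2}.
$$

The matrix being raised to a power has eigenvalues $1\pm\mathrm i\theta+O(\theta^2)$. So $A_t$ has an eigenvector $a$ with eigenvalue $\epsilon w$, where $w=1-2\mathrm i/h+O(h^{-2})$. The sequence $\psi_t=z^ta$ solves (4) whenever

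$$
z^L=1+\epsilon w\big((1-\epsilon)z-1\big). \tag{5}
$$

Let $\zeta=e^{2\pi\mathrm i/L}$. On the circle $|z-\zeta|=\epsilon$, we have $|z^L-1|=(1+o(1))L\epsilon$, while the last term of (5) is $O(\epsilon)$. Rouché's theorem gives a root with $|z-\zeta|<\epsilon$. Since $2\pi/L=\pi/h+O(h^{-2})$, this root satisfies

$$
\operatorname{Re}z^L=1+\epsilon\big[\operatorname{Re}(w(\zeta-1))+O(\epsilon)\big]
=1+\epsilon\Big[\frac{2\pi-\pi^2/2}{h^2}+O(h^{-3})\Big].
$$

As $2\pi>\pi^2/2$, we get $|z|>1$ for large $h$. Lemma A.4 completes the proof. ∎

### A.3 Proof of Theorem 4.1

As in Appendix A.1, restrict to the ancestors of $o$ and assume $o\in V$. Let $Q_t$ be the proportion matrix on $V$ in round $t$. Any product of $K$ consecutive matrices $Q_t$ has row sums at most $1-\alpha^K$. Hence $\sum_{s\le t}Q_t\cdots Q_{s+1}$ has row sums at most $K\alpha^{-K}$.

If $o\in\mathcal M_l^{\rm nc}$, take $x=e$, with the $L^2$ norm. If $o\in\mathcal M_l^{\rm c}$, take $x=w^s$. Let $x^0$ solve the same recursion, with the same initial values and additive terms, but with weights $p_{t,\mu,\nu}I$.

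Outside $V$, the sequences $x$ and $x^0$ agree and are constant. On $V$, the change of weights contributes at most $(\delta/\alpha)\max_\nu\|x_{t-1,\nu}\|$ per round. Therefore

$$
\max_{t\le T,\,\mu}\|x_{t,\mu}-x^0_{t,\mu}\|\le\frac{\alpha^K}{4}\max_{t\le T,\,\mu}\|x_{t,\mu}\|.
$$

It follows that $\sup\|x-x^0\|\le(\alpha^K/3)\sup\|x^0\|$.

In the first case $x^0$ is bounded, so $o$ does not collapse. In the second case $x^0_{t,\mu}=\eta_{t,\mu}b$, where $0\le\eta_{t,\mu}\le1$ and $\eta_{t,o}\ge\alpha^K$ for $t\ge s+K$. Thus $\|w^s_{t,o}\|\ge2\alpha^K/3$ for these $t$, and Lemma A.1 gives collapse. ∎

### A.4 Proof of Theorem 4.2

View (4) as acting on $L$ registers $x_j\in\mathbb R^2$, $j\in\mathbb Z_L$. Register $j$ holds the latest $\psi_t$ with $t\equiv j \pmod L$. Pass $t\equiv j$ performs

$$
x_j\leftarrow x_j+A_t\big[(1-2^{-h})x_{j+1}-x_j\big]. \tag{6}
$$

Write $[a,b]_W=(I-W)a+Wb$. The *move* $(j,W)$ is the ideal operation $x_j\leftarrow[x_j,x_{j+1}]_W$. We call $(j,I)$ a *copy*.

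Put $q=\max(2p_0,1/2)<1$. Define $\kappa\in(0,1/4]$ by $4^\kappa=q^{-1/2}$, and let $J=\lfloor\kappa h\rfloor$.

The majority polynomial $f(w)=3w^2-2w^3$ is an increasing bijection of $[1/2,1]$, with $f(w)\ge w$ there and $f(1-w)=1-f(w)$. Choose $\theta$ so that the $J$-th iterate of $f$ sends $1/2+\theta$ to $3/4$. For $0\le s\le1/4$,

$$
f(\tfrac12+s)=\tfrac12+\tfrac32s-2s^3\ge\tfrac12+\tfrac{11}8s.
$$

Hence $\theta\le(8/11)^J$.

**Step 1: simulating moves.** Every learner receives $n$ rows. Unless stated otherwise, an edge with $n'$ rows has Gram matrix $n'I$. We use two kinds of passes.

In an *idle* pass, each $m_{h+j}$ takes proportion $p_0$ from $m_{h+j-1}$. Then $A_t=p_0^hI$.

An *active* pass has a symmetric target $W$ with $\|W-I/2\|\le\theta$. Set

$$
N=\lceil2^h\log2\rceil\le2^h,\qquad A=I-(I-W)^{1/N},\qquad T=2^{h-1}A.
$$

For each eigenvalue $w$ of $W$,

$$
1-(1-w)^{1/N}=\frac{-\log(1-w)}{N}+O(N^{-2})=2^{-h}\big(1+O(\theta+2^{-h})\big).
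$$

So $\|T-I/2\|\le C(\theta+2^{-h})$, and $0\prec T\prec I$ for large $h$. In an active pass all splits are equal, and $m_{2h}$ receives Gram matrices $nT$ from $m_{2h-1}$ and $n(I-T)$ from its relay. Then $A_t=A$. Every schedule made of these passes satisfies claims 1–3 for a suitable $c>0$.

To simulate $(j,W)$, run $NL$ passes, making those with $t\equiv j$ active and the others idle. Measure register contents by their largest absolute coordinate in an orthonormal eigenbasis of $W$. In this norm all the exact and ideal updates are nonexpansive, because their coefficients are nonnegative and sum to at most one.

An idle pass differs from the identity by at most $2p_0^h$. An active pass differs from the move $(j,A)$ by at most $2^{-h}\|A\|\le2\cdot4^{-h}$. Also, $N$ repetitions of $(j,A)$ give exactly $(j,W)$. The simulation error is therefore at most

$$
N(2Lp_0^h+2\cdot4^{-h})\le4Lq^h.
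$$

A copy differs from $h$ repetitions of $(j,I/2)$ by at most $2\cdot2^{-h}$, in any orthonormal basis. Thus every move $(j,W)$ as above, and every copy, can be simulated with error at most $6hLq^h$.

**Step 2: operating on lists.** Say that the registers *store* a cyclic list $(a_1,\dots,a_k)$ if they are cut into $k$ consecutive nonempty arcs, and every register of arc $i$ holds $a_i$.

**Lemma A.5.** *For $2\le k<L$, each operation below can be done with at most $4L^2$ moves, chosen independently of the register contents:*

1. *Move the list to any other arrangement of arcs with the same cyclic order.*
2. *Delete an entry.*
3. *Insert $[a_i,a_{i+1}]_W$ between $a_i$ and $a_{i+1}$.*

*All the moves are copies, except for one move $(j,W)$ in the third operation.*

*Proof.* See Appendix B.5.

**Step 3: amplifying the shift.** Between adjacent entries $a,b$, insert $g=[a,b]_W$. Next insert $g'=[a,g]_W$ and $g''=[g,b]_W$, and delete $g$. Finally insert $[g',g'']_W$, and delete $g'$ and $g''$. The weight on $b$ in the surviving entry is

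$$
(I-W)W^2+W(2W-W^2)=f(W).
$$

So four insertions with weight $W$ and three deletions produce one insertion with weight $f(W)$. At most two temporary entries are present when an insertion begins. Applying this recursively to depth $J$ takes at most $2\cdot4^J$ list operations and $2J+1$ extra entries.

For a unit vector $b$, start from $W=(\frac12-\theta)I+2\theta bb^\top$. The recursion then produces an insertion with weight

$$
W(b)=\tfrac14I+\tfrac12bb^\top.
$$

**Step 4: an expanding program.** For $i\in\frac12\mathbb Z$, taken modulo 4, let $b_i$ be the unit vector at angle $i\pi/2$. Since $b_i\perp b_{i+1}$,

$$
[b_i,b_{i+1}]_{W(b_{i+1})}=\tfrac34(b_i+b_{i+1})=\tfrac{3\sqrt2}{4}\,b_{i+1/2}. \tag{7}
$$

Fix a partition of the registers into four arcs, and run the following program.

1. Copy the last register of each arc throughout that arc. This stores a list $(a_0,a_1,a_2,a_3)$.
2. For each integer $i$, insert $a_{i+1/2}=[a_i,a_{i+1}]_{W(b_{i+1})}$. Then delete the four old entries.
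3. Repeat item 2 with half-integer $i$.
4. Return the new entries $a_0,\dots,a_3$ to the original arcs.

The list never has more than $2J+8<L$ entries, and the program uses at most $C4^JL^2$ moves.

Its linear map factors as $\Phi_0=UBZ$. Here $Z$ reads the last register of each arc, $U$ fills the arcs, and $ZU=I$. The matrix $B$ is $8\times8$ and does not depend on $h$. By (7), it has eigenvalue $(3\sqrt2/4)^2=9/8$.

**Step 5: the network inherits the expansion.** Let $\Phi$ be the map obtained by simulating every move as in Step 1. Items 1–2 of the program are diagonal in the basis $(b_0,b_1)$, and items 3–4 in the basis $(b_{1/2},b_{3/2})$. Within each half, the errors add by nonexpansiveness.

Both coordinate norms are within a factor $\sqrt2$ of $\max_j\|x_j\|$. In the operator norm induced by the latter,

$$
\|\Phi-\Phi_0\|\le C4^JhL^3q^h\le Ch^4q^{h/2}\longrightarrow0.
$$

Fix a circle $\Gamma$ about $9/8$, of radius less than $1/16$, that passes through no eigenvalue of $B$. On $\Gamma$,

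$$
(zI-\Phi_0)^{-1}=U(zI-B)^{-1}Z+z^{-1}(I-UZ).
$$

This is bounded independently of $h$, since $\|U\|=\|Z\|=1$. For large $h$, no matrix on the segment from $\Phi_0$ to $\Phi$ has an eigenvalue on $\Gamma$. So $\Phi$ has an eigenvalue inside $\Gamma$, of modulus greater than $17/16$.

The simulation has length divisible by $L$. Repeat it periodically, starting from a corresponding eigenvector. This gives an exponentially growing solution of (4), and Lemma A.4 proves claim 4. ∎

### A.5 Proof of Proposition 4.4

Fix $h$. Only finitely many covariance matrices occur, and all are positive definite. For large $n$, normalized Wishart matrices and their inverses have uniformly bounded moments of any fixed order. This gives Assumption 1.

Together with the law of large numbers, it also shows that each weight matrix converges in $L^2$ to its deterministic counterpart. This gives Assumption 3, and Assumption 2 is unchanged.

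By symmetry, the incoming weights of $m_1,\dots,m_h$ have mean $I/2$. The one-period map of (4) converges to that of the deterministic example, whose spectral radius exceeds one. Lemma A.4 therefore applies for large $n$. ∎

## B Technical lemmas

### B.1 Proof of Lemma A.1

Iterating (1) gives $e_{t,o}=\sum_{s\le t}B_s\varepsilon_s$, where the matrices $B_s$ depend only on the designs. Conditioning on all designs yields $r_{t,o}\ge\rho_2\sum_s\mathbb E\|B_s\|_F^2$.

Fix $s<t$, and let $a$ be the vector with blocks $X_{s+1,\nu}b\,1\{\nu\in\mathcal M_l^\infty\}$. Adding $a$ to $\varepsilon_{s+1}$ has the same effect on later estimates as adding $b$ to $\hat\beta_{s,\nu}$ for all $\nu\in\mathcal M_l^\infty$.

Thus $B_{s+1}a$ is the value at $(t,o)$ of the noiseless recursion started from $w^s_s$. By independence across rounds, its expectation is $w^s_{t,o}$. Cauchy–Schwarz gives

$$
\|w^s_{t,o}\|^2\le\mathbb E\|B_{s+1}\|_F^2\;\mathbb E\|a\|^2\le KC_0\,\mathbb E\|B_{s+1}\|_F^2.
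$$

Summing over $s$ proves the lemma. ∎

### B.2 Proof of Lemma A.2

We begin with a geometric fact about a polygon that a rotation maps into itself, except possibly at one vertex.

**Lemma B.1.** *Let $F$ be a set of at most $K$ points in the closed unit disc, containing $0$ and $1$. Let $|z|=1$, with $z$ not a root of unity. Suppose $zf\in\operatorname{conv}F$ for all $f\in F\setminus\{1\}$. Then some unit complex number $u$ satisfies $\langle u,z-f\rangle\ge|z-f|/K$ for all $f\in F$.*

*Proof.* For $|u|=1$, let $\sigma(u)=\max_{f\in F}\langle u,f\rangle$. Some direction has angular distance at least $\pi/K$ from all nonzero points of $F$. Hence

$$
\min\sigma\le\cos(\pi/K)<1=\sigma(1). \tag{8}
$$

Let $\mathcal A=\{u:|u|=1,\ \langle u,z\rangle\ge\sigma(u)\}$. This set is cut out by a closed convex cone. The cone contains $z$ and lies in the half-plane $\langle u,z\rangle\ge0$. So $\mathcal A$ is a closed arc containing $z$, of some length $\ell\le\pi$.

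The hypothesis gives $\sigma(\bar zu)\le\max\{\sigma(u),\langle u,z\rangle\}$. Thus, if a minimizer $u$ of $\sigma$ lies outside $\mathcal A$, then $\bar zu$ is also a minimizer. If $\mathcal A$ contained no minimizer, the minimizers would contain a dense orbit. Then $\sigma$ would be constant, contrary to (8). So some minimizer $u_0$ lies in $\mathcal A$.

For an endpoint $u_1$ of $\mathcal A$, let $a$ and $a'$ be its angular distances to $z$ and $u_0$. The two values of $a+a'$ sum to $2\ell$, so we can choose $u_1$ with $a+a'\le\ell$. By continuity, $\sigma(u_1)=\langle u_1,z\rangle=\cos a$. Let $f\in F$ attain this value. Since $|f|\le1$, its component orthogonal to $u_1$ has size at most $\sin a$. Therefore

$$
\min\sigma\ge\langle u_0,f\rangle\ge\cos a\cos a'-\sin a\sin a'\ge\cos\ell.
$$

By (8), $\ell\ge\pi/K$.

Each $z-f$ has nonnegative inner product with every point of $\mathcal A$. If $u$ is the midpoint of $\mathcal A$, it follows that $\langle u,z-f\rangle\ge\sin(\ell/2)|z-f|\ge|z-f|/K$. ∎

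We now prove Lemma A.2. By continuity, we may assume that $z$ is not a root of unity.

Let $(Y_t)$ be the backward chain and $\tau\ge0$ its hitting time of $\mu$. Define

$$
\phi_\nu=\mathbb E_\nu[z^{-\tau};\tau<\infty],\qquad g_\nu=\sum_{t\ge0}z^{-t-1}\,\mathbb P_\nu(Y_t=k,\ t<\tau).
$$

Then $\phi_\mu=1$, $\phi$ vanishes outside $V$, and $z\phi_\nu=(P\phi)_\nu$ on $V\setminus\{\mu\}$. Apply Lemma B.1 to the set of values of $\phi$, and average with weights $p_{\mu\nu}$. This gives

$$
\sum_\nu p_{\mu\nu}|z-\phi_\nu|\le K\Big|\sum_\nu p_{\mu\nu}(z-\phi_\nu)\Big|. \tag{9}
$$

The strong Markov property gives $R_{\nu k}=g_\nu+\phi_\nu R_{\mu k}$. Row $\mu$ of $(zI-Q)R=I$ then reads

$$
R_{\mu k}\sum_\nu p_{\mu\nu}(z-\phi_\nu)=1\{k=\mu\}+\sum_\nu p_{\mu\nu}g_\nu.
$$

Put $G=1\{k=\mu\}+\sum_\nu p_{\mu\nu}|g_\nu|$. By (9),

$$
\sum_\nu p_{\mu\nu}|R_{\nu k}-zR_{\mu k}|\le\sum_\nu p_{\mu\nu}|g_\nu|+|R_{\mu k}|\sum_\nu p_{\mu\nu}|z-\phi_\nu|\le(K+1)G.
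$$

In view of (2), it remains to show that $\pi_\mu G\le\pi_k$. If $k=\mu$, then $g=0$ and $G=1$.

Otherwise, let $\pi'$, $p'$ and $Q'$ be the restrictions of $\pi$, $p_{\mu\cdot}$ and $Q$ to $V\setminus\{\mu\}$. From $\pi Q\le\pi$ we get $\pi'\ge\pi_\mu p'+\pi'Q'$. Iterating this inequality gives

$$
\pi_k\ge\pi_\mu\sum_{t\ge0}\big(p'(Q')^t\big)_k\ge\pi_\mu G. \qquad ∎
$$

### B.3 Proof of Lemma A.3

We have $2(K+1)<2K^2/(K-1)$ and $\pi>0$. By Lemma A.2 and continuity, there is $\varrho_0\in[1/2,1)$, larger than the spectral radius of $Q$, such that

$$
\pi_\mu|\nabla R_{\cdot k}(z)|_\mu\le\frac{2K^2}{K-1}\pi_k\qquad\text{for }\varrho_0\le|z|\le1.
$$

For $\varrho\in\{\varrho_0,1\}$, define $\|a\|_T^2=\sum_{t=0}^T\varrho^{2(T-t)}\|a_t\|^2$. Put $g=\xi+f$, so that $u_t=\sum_{s\le t}Q^{t-s}g_s$.

Setting $g_t=0$ for $t>T$ does not affect $u_0,\dots,u_T$. After this truncation, $\sum_tu_tz^{-t}=zR(z)\sum_tg_tz^{-t}$. Apply Parseval's identity on $|z|=\varrho$ to each input coordinate $k$ separately. The triangle inequality and $|V|\le K-1$ then give

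$$
\sum_\mu\pi_\mu\big\||\nabla u|_\mu\big\|_T\le2K^2\sum_k\pi_k\|g_k\|_T.
$$

By hypothesis, $\|\xi_\mu\|_T\le\big\||\nabla u|_\mu\big\|_T/(6K^2\varrho)$. Combining the two bounds,

$$
\sum_k\pi_k\|g_k\|_T\le\Big(1-\frac1{3\varrho}\Big)^{-1}\sum_k\pi_k\|f_k\|_T. \tag{10}
$$

For $\varrho=\varrho_0$, the right side is bounded in $T$. Since $\|g_{T,k}\|\le\|g_k\|_T$, the sequence $g$ is bounded, and hence so is $u$.

For $\varrho=1$, Young's convolution inequality and the definition of $\pi$ give $\|u_o\|_T\le\sum_k\pi_k\|g_k\|_T$. Combine this with (10), divide by $\sqrt T$, and let $T\to\infty$. ∎

### B.4 Proof of Lemma A.4

For rounds $\tau\ge0$, set $u_{\tau,c_i}=\psi_{\tau-i}$, and set $u_{\tau,m_i}=(1-2^{-i})\psi_{\tau-i}$ for $0\le i\le h$. For $0\le j\le h$, set

$$
u_{t-h+j,\,m_{h+j}}=\psi_{t-L}+T_{t,j}\cdots T_{t,1}\big[(1-2^{-h})\psi_{t-L+1}-\psi_{t-L}\big].
$$

These definitions agree at $m_h$. By (4), they also agree at $m_{2h}=c_0$.

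We check that $u$ solves (1) with mean weights and no noise. This is immediate for the relays. For $1\le i\le h$, it follows from $\frac12(1-2^{1-i})+\frac12=1-2^{-i}$. For $m_{h+j}$, the relay input in pass $t$ is $u_{t-h+j-1,\,c_{h+j}}=\psi_{t-L}$, with weight $I-T_{t,j}$, as required.

By independence across rounds, $\mathbb E[e_{t,m_1}\mid e_0]=\Omega_te_0$, where $\Omega_t$ is the solution map of this mean recursion. In particular, $\Omega_tu_0=\psi_{t-1}/2$, so $u_0\ne0$. The learners' initial errors have covariance $I/n$. Jensen's inequality now gives

$$
r_{t,m_1}\ge\frac{\|\Omega_t\|_F^2}{n}\ge\frac{\|\psi_{t-1}\|^2}{4n\|u_0\|^2}. \qquad ∎
$$

### B.5 Proof of Lemma A.5

Lift the first positions of the arcs to increasing integers $s_i$, with $s_{i+k}=s_i+L$. Lift the target positions to $s'_i$, with $s'_1\in(s_1-2L,\,s_1-L]$. Then $0\le s_i-s'_i\le3L$ for all $i$.

A copy at position $s_i-1$ lowers $s_i$ by one. It preserves the list provided that $s_i-1>s_{i-1}$.

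Suppose that $s_i>s'_i$ and this copy is blocked. Then $s_{i-1}=s_i-1\ge s'_i>s'_{i-1}$, so the preceding boundary is also above its target. If all boundaries above their targets were blocked, repeating this argument would show that every arc has length one. This contradicts $k<L$. We can therefore always make progress, and at most $3L^2$ copies reach the target.

To delete an entry, overwrite its arc by copies from right to left. This takes at most $L$ moves.

To insert, first rearrange so that arc $i$ has at least two registers. Then apply $(j,W)$ at its last register, which becomes the arc of the new entry. ∎
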